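# Fixpoints of Logic Programs with Several Negations: A Trichotomy for One-Input Tables and Universality for Equation Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak and strict negations can deprive a 3-valued logic program of all fixpoints. This paper asks which uses of them guarantee a fixpoint, and how hard it then is to find one. For programs with default negation and a fixed finite set of non-deterministic one-input truth tables, a path length in the tables separates three cases. For finite programs, a fixpoint always exists and is computable in polynomial time, or always exists and is PPAD-complete to find, or has an NP-complete existence problem. Only the first case guarantees fixpoints over infinite Herbrand bases.

The picture changes for a many-input operation combined only with itself and constants. For every total NP search problem, there is an operation on a fixed set of 972 values whose equation systems are all solvable, and solving them is polynomially equivalent to solving lists of instances of that problem. These systems translate into 3-valued programs with default, weak and strict negations.

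## 1 Introduction

A logic program with default negation always has a 3-valued fixpoint, and for a finite ground program one can be computed in polynomial time (Fitting 1985; Przymusinski 1990; Van Gelder, Ross and Schlipf 1991). As in the theory of truth (Kripke 1975), the reason is monotonicity in the information order. Yamasaki (2005) added a weak negation $\sim_w$ and a strict negation $\sim_s$:

| $A$ | $not\ A$ | $\sim_w A$ | $\sim_s A$ |
|---|---|---|---|
| **t** | **f** | **f** | **f** |
| **u** | **u** | **t** | **f** |
| **f** | **t** | **t** | **t** |

He observed that the resulting semantic equations are not monotonic and may have no solution. He left a general fixpoint semantics, and a procedure for infinite Herbrand bases, as problems.

For example, $p\leftarrow\ \sim_w p$ has no fixpoint. Suppose, however, that for an undefined atom we may leave *one* of its weak and strict negations undefined, while the other must have its correct value. No monotonic evaluation obeys this rule. Nevertheless, we shall see that it gives every finite program a fixpoint. So monotonicity is not the only source of fixpoints, and it is natural to ask what the other sources are and what they cost.

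There are two results.

(i) *Theorem* 3.1 classifies all finite sets of 3-valued tables with one input and any number of outputs, used together with default negation. These tables describe all ways of evaluating several negations of one atom in parallel.

(ii) *Theorem* 4.1 concerns equation systems over one finite-valued operation and constants. It determines exactly which search complexities occur when all systems are solvable. They are those of the total NP search problems for which a list of instances reduces to a single instance.

The question of which truth-functional schemes guarantee fixpoints is due to Gupta and Belnap (1993). Martínez-Fernández (2007) answered it for deterministic 3-valued schemes with constants. The tables used here extend non-deterministic matrices (Avron and Lev 2005) by allowing correlated outputs. The PPAD case rests on Pure-Circuit (Deligkas, Fearnley, Hollender and Melissourgos 2022). That work treats particular gates, one of which is essentially the relaxed pair of negations above.

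Result (ii) contrasts with the dichotomy for constraint satisfaction (Bulatov 2017; Zhuk 2020), which does not apply here because each variable has exactly one equation. Its proof uses computation tableaux, as in the non-dichotomy results of Feder and Vardi (1998), and parity constraints of the kind introduced by Tseitin (1968).

Section 2 gives the definitions and recalls the complexity theory needed. Section 3 proves the trichotomy, Section 4 proves universality, and Section 5 states what remains open.

## 2 Programs with Tables

### 2.1 Programs and Semantic Equations

Let $V=\{\mathbf f,\mathbf u,\mathbf t\}$. The operations $\wedge,\vee$ are minimum and maximum for $\mathbf f<\mathbf u<\mathbf t$, and $\neg$ is the table of default negation. The *information order* $\sqsubseteq$ puts $\mathbf u$ below the incomparable values $\mathbf t$ and $\mathbf f$, and is extended to tuples componentwise. "Monotonic" refers to this order.

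Two tuples are *compatible* if no coordinate is $\mathbf t$ in one and $\mathbf f$ in the other. They then have a least upper bound $y\sqcup y'$. Every nonempty set of tuples has a greatest lower bound. The upward closure of $Y$ is written ${\uparrow}Y$.

*Definition 2.1*
A *table* $R$ with $n\ge1$ inputs and $m\ge1$ outputs assigns a nonempty set $R(x)\subseteq V^m$ to each $x\in V^n$. Any table with one input is called a *negation table*. We put $\mathrm{NOT}(x)=\{\neg x\}$.

A *program over* a set $\Gamma$ of tables consists of clauses $A\leftarrow L_1,\dots,L_k$ and *calls*
$$(O_1,\dots,O_m)\Leftarrow R(A_1,\dots,A_n),\qquad R\in\Gamma\cup\{\mathrm{NOT}\}.$$
Here $A$ and the $A_i$ are atoms, each call has its own *output symbols* $O_j$, and each $L_i$ is an atom or an output symbol. We write $not\ A$ for the output of a call $\mathrm{NOT}(A)$. Programs are ground, and finite unless stated otherwise.

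For a set $Z$ of output symbols, delete every clause containing an output symbol outside $Z$, and erase the output symbols from the remaining clauses. Let $\Sigma_P(Z)$ be the least Herbrand model of the result.

*Definition 2.2*
Let $y$ assign truth values to the output symbols of $P$. The interpretation $G_P(y)$ has true set $T$ and false set $F$ given by
$$T=\Sigma_P(\{O\mid y(O)=\mathbf t\}),\qquad \overline F=\Sigma_P(\{O\mid y(O)\ne\mathbf f\}).$$
For a call $c$, let $y_c$ be its output tuple and $x_c(y)$ the tuple of values of its inputs in $G_P(y)$. The assignment $y$ is a *fixpoint* if $y_c\in R(x_c(y))$ for every call $c$, where $R$ is the table of $c$.

For the table $E(x)=\{(\sim_w x,\sim_s x)\}$, these are Yamasaki's semantic equations. The following facts are immediate from the properties of least models.

- (G1) $G_P$ is monotonic.
- (G2) The value of an atom is the maximum, over its clauses, of the minimum value in the body. If $P$ is finite and no atom depends on itself through body atoms, these equations determine $G_P(y)$.
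- (G3) If $P$ is finite and has $n$ atoms, then $n$ rounds of this evaluation, starting from $\mathbf f$, compute $G_P(y)$.

*Lemma 2.1* (Mukaidono 1972)
Every monotonic $h:V^k\to V$ is given by a formula in $\wedge,\vee,\neg$ and constants.

*Proof*
For $a\in V^k$, let $C_a$ be the conjunction of the $x_i$ with $a_i=\mathbf t$ and the $\neg x_i$ with $a_i=\mathbf f$. It is true iff $x\sqsupseteq a$, and false iff $x$ and $a$ are incompatible. Let $H_v$ be the disjunction of the $C_a$ with $h(a)=v$.

If $h(x)=\mathbf t$, then $H_{\mathbf t}$ is true. If $h(x)=\mathbf f$, then $H_{\mathbf f}$ is true and $H_{\mathbf t}$ is false. If $h(x)=\mathbf u$, neither is true. Hence $h=H_{\mathbf t}\vee(\mathbf u\wedge\neg H_{\mathbf f})$. □

An atom $U$ whose only clause is $U\leftarrow not\ U$ is undefined in every fixpoint. So default negation suffices to define a new atom as any monotonic function of finitely many atoms and output symbols.

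The next lemma shows that tables stay within Yamasaki's language.

*Lemma 2.2*
Every call can be replaced by clauses with default, weak and strict negations, without changing the fixpoints on the original symbols. The number of clauses depends only on the table.

*Proof*
For each $y\in V^m$, introduce an atom $C_y$ with one clause, whose body lists $\sim_w C_{y'}$ for all $y'\ne y$. These clauses make exactly one $C_y$ true and the others false. Turn $O_j$ into an atom, with clauses $O_j\leftarrow C_y$ when $y_j=\mathbf t$, and $O_j\leftarrow C_y,U$ when $y_j=\mathbf u$.

For each input $A$, add $A'\leftarrow not\ A$. The bodies "$\sim_s A'$", "$\sim_w A,\sim_w A'$" and "$\sim_s A$" are 2-valued tests for $A=\mathbf t,\mathbf u,\mathbf f$, respectively. Whenever $y\notin R(x)$, take a new atom $B$ and add
$$B\leftarrow\ \sim_w B,\ C_y,\ (\text{tests that the inputs equal }x).$$
This clause excludes exactly the pair $(x,y)$. □

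### 2.2 Total Search Problems, Reviewed

A problem in TFNP (Megiddo and Papadimitriou 1991) consists of a polynomial-time predicate $Q$ and a polynomial $q$, such that every binary string $w$ has a *solution* $z\in\{0,1\}^{q(|w|)}$ satisfying $Q(w,z)$. We write $Q\le Q'$ if instances of $Q$ can be mapped to instances of $Q'$, and solutions mapped back, in polynomial time. Reducibility in both directions is written $\equiv$. The problem $Q^\wedge$ is to solve every member of a given list of instances of $Q$.

For the subclass PPAD (Papadimitriou 1994), only one fact is needed. An instance of *Pure-Circuit* is a circuit, possibly cyclic, in which each node is the output of exactly one gate. A solution gives the nodes values in $V$ subject to the following rules.

- The output of a $\neg$, $\wedge$ or $\vee$ gate is $\sqsupseteq$ the value of that operation on its inputs.
- A *purifying* gate has one input and two outputs. At most one output is $\mathbf u$. If the input is not $\mathbf u$, both outputs equal it.

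*Theorem 2.1* (Deligkas et al. 2022, Theorem 2.1 and Corollary 2.2)
Every instance of Pure-Circuit has a solution, and finding one is PPAD-complete.

## 3 Model Theory for Negation Tables

*Definition 3.1*
For a negation table $N$, put
$$S={\uparrow}N(\mathbf u),\qquad T_0=N(\mathbf t)\cap S,\qquad F_0=N(\mathbf f)\cap S.$$
A *bridge of length* $\ell\ge1$ is a sequence $y_0,\dots,y_{\ell+1}$ whose consecutive members are compatible, with
$$y_0\in T_0,\qquad y_1,\dots,y_\ell\in N(\mathbf u),\qquad y_{\ell+1}\in F_0.$$
Let $\ell(N)$ be the least length of a bridge, or $\infty$ if there is none. Let $\ell(\Gamma)$ be the maximum of $\ell(N)$ over $N\in\Gamma$.

This number is computable by breadth-first search. Note that $\ell(\mathrm{NOT})=1$.

*Theorem 3.1*
Assume a fixed finite nonempty set $\Gamma$ of negation tables.

(a) If $\ell(\Gamma)=1$, every program over $\Gamma$, finite or infinite, has a fixpoint. For finite programs, one is computable in polynomial time.

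(b) If $2\le\ell(\Gamma)<\infty$, every finite program over $\Gamma$ has a fixpoint, and finding one is PPAD-complete. The ground instantiation of some finite first-order program over $\Gamma$ has no fixpoint.

(c) If $\ell(\Gamma)=\infty$, some finite program with only one call besides default negations has no fixpoint. Existence of a fixpoint for finite programs is NP-complete.

Two lemmas prepare the proof. For the first, suppose that every table has a bridge, and fix a shortest one for each. Put
$$\tilde N(\mathbf u)=S,\qquad \tilde N(\mathbf t)={\uparrow}\{y_0\},\qquad \tilde N(\mathbf f)={\uparrow}\{y_{\ell+1}\}.$$
Since $y_0,y_{\ell+1}\in S$, we have
$$x'\sqsubseteq x\ \Rightarrow\ \tilde N(x)\subseteq\tilde N(x').\tag{1}$$
Call $y$ an *upper solution* of $P$ if $y_c\in\tilde N(x_c(y))$ for every call $c$, where $N$ is the table of $c$.

*Lemma 3.1*
Below every upper solution of a possibly infinite program there is a fixpoint. For finite programs, it is computable in polynomial time.

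*Proof*
Every member of $\tilde N(x)$ lies above a member of $N(x)\cap\tilde N(x)$. While some call has $y_c\notin N(x_c(y))$, lower $y_c$ to such a member. By (G1), all inputs can only decrease. By (1), the new assignment is again an upper solution.

After a call has been repaired, it needs another repair only if its input changes. An input can only change to $\mathbf u$, so each call is repaired at most twice. This settles the finite case.

For infinite programs, continue transfinitely, taking the eventual value of each $y_c$ at limit stages. The inputs at a limit lie below all earlier inputs by (G1), so (1) again gives an upper solution. The process stops because each call changes at most twice. □

For the second lemma, a *guarded call* of $N$ on an atom $A$ is a call with output $y$ whose input is a new atom with value
$$h(A,y)=\begin{cases}A&(y\in S),\\ \mathbf u&(y\notin S).\end{cases}$$
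The function $h$ is monotonic, so *Lemma* 2.1 applies. An output $y\notin S$ is impossible, since it would force $y\in N(\mathbf u)\subseteq S$. Thus the possible outputs of a guarded call are exactly the members of $N(A)\cap S$.

*Lemma 3.2*
Assume $\ell(N)\ge2$. With one guarded call on $A$, we can define atoms $D_1,D_2$ such that, in every fixpoint,

- $D_1=D_2=A$ if $A\ne\mathbf u$;
- $D_1=\mathbf t$ or $D_2=\mathbf f$ if $A=\mathbf u$.

If $\ell(N)=\infty$, we can also define an atom $D$ which is never undefined and equals $A$ whenever $A\neq\mathbf u$.

*Proof*
Call two sets of tuples *separated* if no member of one is compatible with a member of the other. For separated $X,Y$, let $[X,Y]$ be the monotonic function that is $\mathbf t$ on ${\uparrow}X$, $\mathbf f$ on ${\uparrow}Y$, and $\mathbf u$ elsewhere.

The sets $T_0,F_0$ are separated. Otherwise, take compatible members of them. A member of $N(\mathbf u)$ below the first would be compatible with both, giving a bridge of length 1.

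Let $U_1$ consist of the members of $N(\mathbf u)$ compatible with nothing in $F_0$, and $U_2$ of those compatible with nothing in $T_0$. Since $\ell(N)\ge2$, we have $U_1\cup U_2=N(\mathbf u)$. The first claim holds for
$$D_1=[T_0\cup U_1,\ F_0](y),\qquad D_2=[T_0,\ F_0\cup U_2](y).$$

If $\ell(N)=\infty$, let $C\subseteq N(\mathbf u)$ be the set reachable from $T_0$ by compatible steps through $N(\mathbf u)$. The sets $T_0\cup C$ and $F_0\cup(N(\mathbf u)\setminus C)$ are separated, and together they contain every possible output. Take
$$D=[T_0\cup C,\ F_0\cup(N(\mathbf u)\setminus C)](y).\qquad\square$$

*Proof of Theorem 3.1*

(a) For each table, define
$$s(\mathbf u)=y_1,\qquad s(\mathbf t)=y_0\sqcup y_1,\qquad s(\mathbf f)=y_1\sqcup y_2.$$
Then $s$ is monotonic and $s(x)\in\tilde N(x)$. For an interpretation $I$, let $s(I)$ be obtained by applying these maps to the inputs of all calls.

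The mapping $I\mapsto G_P(s(I))$ is monotonic. Iterating it from the everywhere undefined interpretation, transfinitely if necessary, gives $I=G_P(s(I))$. For a finite program this takes polynomial time, since each atom changes at most once. Now $s(I)$ is an upper solution, and *Lemma* 3.1 applies.

(b) *Existence and membership in PPAD.* For a table with bridge length $\ell$, put $p_k=y_k\sqcup y_{k+1}$ for $0\le k\le\ell$. If $\theta\in V^\ell$ has $i$ false and $j$ undefined entries, let $s(\theta)$ be the greatest lower bound of $p_i,\dots,p_{i+j}$. This function is monotonic, because more information shrinks the interval $[i,i+j]$. Moreover:

- if all entries are true, then $s(\theta)\sqsupseteq y_0$;
- if all entries are false, then $s(\theta)\sqsupseteq y_{\ell+1}$;
- if $j=0$, then $s(\theta)=p_i\in S$;
- if $j=1$, then $s(\theta)\sqsupseteq y_{i+1}\in N(\mathbf u)$.

We build a Pure-Circuit instance. Each call $c$ gets a node $z_c$, which is the root of a binary tree of purifying gates with $\ell$ leaves $\theta_c$. In a solution, at most one leaf is undefined, and all leaves equal $z_c$ if $z_c\ne\mathbf u$. So $y_c:=s(\theta_c)$ belongs to $\tilde N(z_c)$.

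By *Lemma* 2.1 and (G3), $x_c(y)$ is computed from the leaves by an acyclic circuit of polynomial size in $\neg,\wedge,\vee$ and constants. Make $z_c$ the output of this circuit, inserting double negations where distinct nodes are needed. The constants are available. A cycle of three negations gives $\mathbf u$, and purifying it to $a,b$ gives $\mathbf f=(a\wedge\neg a)\wedge(b\wedge\neg b)$.

In any solution, induction along the circuit gives $z_c\sqsupseteq x_c(y)$. By (1), $y$ is an upper solution. *Theorem* 2.1 and *Lemma* 3.1 now give existence and membership.

*Hardness.* Take $N\in\Gamma$ with $\ell(N)\ge2$. Given a Pure-Circuit instance, express its $\neg,\wedge,\vee$ gates by clauses, and its purifying gates by *Lemma* 3.2. Every fixpoint of this program solves the instance.

*Infinite Herbrand base.* For $n=0,1,2,\dots$, apply *Lemma* 3.2 to an atom $A_n$, and name the resulting atoms $B_n$ and $A_{n+1}$, in that order. Add the clauses $A_0\leftarrow not\ B_n$ for all $n$. This is the instantiation of a finite program with one constant and one unary function symbol. Suppose it has a fixpoint.

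- If $A_0=\mathbf t$, then all $B_n$ are true, so $A_0=\mathbf f$.
- If $A_0=\mathbf f$, then $B_0=\mathbf f$, so $A_0=\mathbf t$.
- If $A_0=\mathbf u$, then some $B_n=\mathbf u$. Hence $A_{n+1}=\mathbf f$ and $B_{n+1}=\mathbf f$, so $A_0=\mathbf t$.

Each case is contradictory. The example follows the pattern of the $\omega$-inconsistency arguments of McGee (1985) and of Hájek, Paris and Shepherdson (2000).

(c) Take $N\in\Gamma$ with $\ell(N)=\infty$. We find two truth values $0<1$ and a fragment $\nu(A)$ containing one call of $N$. Its value will always be $0$ or $1$. On input $0$ or $1$, it will be satisfiable and return the other value.

- If $T_0$ and $F_0$ are nonempty, take $(0,1)=(\mathbf f,\mathbf t)$ and $\nu(A)=\neg D$, with $D$ from *Lemma* 3.2.
- If $T_0=\emptyset$, take $(0,1)=(\mathbf u,\mathbf t)$ and an unguarded call on $A$. Let $\nu(A)$ be $\mathbf t$ if the output is in $S$, and $\mathbf u$ otherwise.
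- If $F_0=\emptyset$, do the same with a call on $\neg A$.

The program $A\leftarrow\nu(A)$ has no fixpoint.

NP-hardness follows by the usual odd-loop construction. For each variable $X$ of a CNF formula, take $X\leftarrow\nu(X')$ and $X'\leftarrow\nu(X)$. These clauses choose complementary values in $\{0,1\}$. For each disjunction of the formula, take a new atom $Z$ and the clause $Z\leftarrow\nu(Z),L_1,\dots,L_k$, where the $L_i$ are the atoms representing the complements of its literals. The equation for $Z$ is solvable iff some $L_i$ is $0$.

No atom depends on itself through body atoms. By (G2), the program therefore has a fixpoint iff the formula is satisfiable. Membership in NP follows from (G3). □

*Example 3.1*
For the exact table $E$ of weak and strict negations, $S=\{(\mathbf t,\mathbf f)\}$ and $T_0=\emptyset$. So $\ell(E)=\infty$.

*Example 3.2*
Add $(\mathbf u,\mathbf f)$ and $(\mathbf t,\mathbf u)$ to $E(\mathbf u)$. This is the rule from Section 1. A shortest bridge is
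$$(\mathbf f,\mathbf f),\ (\mathbf u,\mathbf f),\ (\mathbf t,\mathbf u),\ (\mathbf t,\mathbf t).$$
Thus every finite program with the three negations has a fixpoint under this rule, and finding one is PPAD-complete.

*Example 3.3*
Let $N(\mathbf t)=\{(\mathbf t,\mathbf u)\}$, $N(\mathbf f)=\{(\mathbf u,\mathbf t)\}$ and $N(\mathbf u)=N(\mathbf t)\cup N(\mathbf f)$. No monotonic function selects a member of each $N(x)$. Still $\ell(N)=1$, so even infinite programs have fixpoints.

## 4 Limits of Fixpoint Procedures

We now allow several inputs and more truth values.

*Definition 4.1*
Let $W$ be a finite set and $\Phi:W^d\to W$. A *system* over $\Phi$ has finitely many variables and exactly one equation $X=\Phi(Y_1,\dots,Y_d)$ for each variable $X$. Each $Y_i$ is a variable or an element of $W$. The operation is *total* if every system has a solution. In that case, $\mathrm{Fix}(\Phi)$ is the problem of finding one.

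If $|W|\le3^7$, code its elements in $V^7$. An equation then becomes one call, whose outputs are copied to seven atoms. By *Lemma* 2.2, the systems over $\Phi$ thus form a class of programs with default, weak and strict negations.

*Theorem 4.1*
There is a set $W$ of 972 elements such that, for every $Q$ in TFNP, some total operation $\Phi$ on $W$ satisfies $\mathrm{Fix}(\Phi)\equiv Q^\wedge$.

The difficulty is that every system must be solvable, however it is wired, while the systems encoding instances of $Q$ must have no spurious solutions. We first describe the intended wirings.

A *torus* is a finite nonempty set $C$ with commuting permutations $a,b$ which together act transitively. Its *rows* are the orbits of $a$. A *rule of width* $k$ is a condition, imposed at every $v\in C$, on the symbols at $a^iv$ and $a^ibv$ for $0\le i\le k$.

*Lemma 4.1*
For $Q$ in TFNP, there are rules $\mathcal X$ and $\mathcal Y$ of some width $k\geq 1$ with the following properties. The rule $\mathcal X$ concerns *labels* $\lambda:C\to\{0,1,\#\}$. The rule $\mathcal Y$ concerns labels and *states* $\sigma:C\to\{0,1\}$.

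(i) From a labelled torus obeying $\mathcal X$, one can compute a list of instances of $Q$. From solutions of these, one can compute states obeying $\mathcal Y$.

(ii) From an instance $w$ of $Q$, one can compute a labelled torus of odd size obeying $\mathcal X$. From any states on it obeying $\mathcal Y$, one can compute a solution for $w$.

All these computations take polynomial time.

*Proof*
We first use larger alphabets. Take a deterministic one-tape machine with a left marker $\triangleright$, a blank $\Box$, and separate symbols for instance bits and guessed bits. It never creates, erases or moves left of a marker. It rejects exactly when its tape begins with $\triangleright\,w\,z\,\Box$, where $w$ consists of instance bits, $z$ consists of $q(|w|)$ guessed bits, and $Q(w,z)$ fails. It does so in polynomial time, and only after reading that prefix.

Let a state be a tape symbol, possibly with a head in some machine state. A function $\delta$ of three adjacent states runs one copy of the machine from each marker. A head moving right onto a marker is erased.

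The labels are $\triangleright,0,1,?,\Box,*$. The rule $\mathcal X$ says that $v$ is labelled $*$ iff $av$ is. Rows without $*$ are *initial*. The rule $\mathcal Y$ says the following.

- In an initial row, the state is the label, except that $\triangleright$ carries a starting head and $?$ is replaced by either guessed bit.
- If $av$ is labelled $*$, then $\sigma(av)=\delta(\sigma(bv),\sigma(abv),\sigma(a^2bv))$.
- No state is rejecting.

For (i), if there is no initial row, use blanks everywhere. Otherwise, since $b$ permutes the rows cyclically, the guesses in the initial rows determine all states. List $w$ for each occurrence of $\triangleright\,w\,?^{q(|w|)}\,\Box$ in an initial row. Fill these guesses with solutions, and all others arbitrarily. No copy of the machine rejects.

For (ii), use $\mathbb Z_n\times\mathbb Z_n$ with $a(i,j)=(i+1,j)$ and $b(i,j)=(i,j-1)$. Let its only initial row be $\triangleright\,w\,?^{q(|w|)}\,\Box\cdots\Box$. Choose $n$ odd, polynomially bounded, and larger than the time and space needed to reject. Under $\mathcal Y$, the guessed string is a solution.

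To reduce the alphabets, fix an odd $K$ and surjections from $\{0,1\}^{K-1}$ onto both of them. Require of the new labels that exactly one of $v,av,\dots,a^{K-1}v$ is $\#$, and that $v$ is $\#$ iff $bv$ is. The cells labelled $\#$ then form a torus under $a^K$ and $b$. Decode the old label and state of such a cell from the following $K-1$ cells, and impose the old rules. Width $3K$ suffices, and the size $Kn^2$ in (ii) is still odd. □

Next we handle arbitrary wirings. A *record* consists of:

- a label $\lambda\in\{0,1,\#\}$;
- three colours $c,c_a,c_b\in\{1,2,3\}$;
- either a state $\sigma\in\{0,1\}$ or a pair $(x,y)\in\mathbb F_2^2$.

A record with a state is *working*, and we put $x=y=0$ for it. The other records are *idle*, and we put $\sigma=0$ for them. There are $3\cdot27\cdot6=486$ records.

*Definition 4.2*
Consider records $p_0,e,p_1,\dots,p_k,q_0,\dots,q_k$. When a rule is evaluated, $p_i$ stands for the cell $a^iv$ and $q_i$ for $a^ibv$. There is an *alarm* if one of the following holds:

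- the labels violate $\mathcal X$;
- $c(p_{i+1})\ne c_a(p_i)$ or $c(q_{i+1})\ne c_a(q_i)$ for some $i<k$;
- $c(q_1)\ne c_b(p_1)$.

The tuple is *accepted* if both conditions below hold.

(A) $\lambda(p_0)=\lambda(e)$, $c_a(p_0)=c(p_1)$ and $c_b(p_0)=c(q_0)$.

(B) There is an alarm; or $p_0,p_1,q_0$ are working and $\mathcal Y$ holds; or $p_0$ is idle and
$$x(p_0)+x(p_1)+y(p_0)+y(q_0)=1.\tag{2}$$

A *network* is a finite set of vertices. Each vertex $v$ has pointers $e(v),p_1(v),\dots,p_k(v),q_0(v),\dots,q_k(v)$ to vertices or constant records, and $p_0(v)=v$. A solution assigns records to the vertices so that the tuple at each vertex is accepted.

*Lemma 4.2*
Every network has a solution, and finding one is equivalent to $Q^\wedge$.

*Proof*
Write $av=p_1(v)$ and $bv=q_0(v)$. A *component* is a nonempty set of vertices which both $a$ and $b$ permute, and on which they together act transitively. A component is the forward orbit of each of its vertices. So distinct components are disjoint, and they can be found in polynomial time. A vertex need not belong to any component. We construct a solution in four steps.

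(1) *Labels.* Follow the $e$-pointers from each vertex. If they reach a constant, take its label, and otherwise take $0$.

(2) *Good components.* A vertex $v$ of a component is *correct* if
$$p_i(v)=a^iv,\quad q_i(v)=a^ibv\quad(0\le i\le k),\qquad abv=bav,$$
and $\mathcal X$ holds at $v$. A component is *good* if all its vertices are correct. It is then a torus obeying $\mathcal X$.

Join the lists given by *Lemma* 4.1(i) for all good components into one instance of $Q^\wedge$. Using its solution, make all their vertices working, with states obeying $\mathcal Y$. All other vertices will be idle.

(3) *Colours.* In each remaining component $C$, choose an incorrect vertex $v=v_C$. If its only fault is the failure of $\mathcal X$, it already has an alarm. Otherwise, define a pair $(\alpha_C,\beta_C)$ by the first applicable case:

- $(a^iv,\ p_i(v))$, for the least $i$ at which these differ;
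- $(a^ibv,\ q_i(v))$, for the least $i$ at which these differ;
- $(bav,\ abv)$.

In every case, $\alpha_C\in C$ and $\beta_C\ne\alpha_C$. The vertices $\alpha_C$ are distinct, so the arcs $\alpha_C\to\beta_C$ form a loopless graph of out-degree at most one. Constants are precoloured sinks of this graph. Colour it properly with three colours, treating cycles and sinks first and then working backwards. Give all other vertices any colour.

Set $c_a(v)=c(av)$ and $c_b(v)=c(bv)$ at every vertex. Now (A) holds everywhere, and the inequality $c(\alpha_C)\ne c(\beta_C)$ is an alarm at $v_C$.

(4) *Parities.* It remains to satisfy equation (2) at the idle vertices other than the $v_C$. The unknowns are $x(v),y(v)$ for all idle $v$. We show that the linear parts of these equations are independent.

Suppose they sum to zero over a nonempty set $D$ of such vertices. For $v\in D$, the term $x(v)$ must cancel against a term $x(av')$ with $v'\in D$. Hence $D\subseteq aD$. As $D$ is finite, $a$ permutes $D$. The terms in $y$ show that $b$ permutes $D$ as well. So $D$ is a union of components. But every component either has no idle vertex or contains some $v_C$, a contradiction.

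Gaussian elimination therefore completes the solution. This proves existence and the reduction to $Q^\wedge$.

Conversely, take the torus $C$ of *Lemma* 4.1(ii). Wire it correctly, and let the $e$-pointers lead to constants with the prescribed labels. In any solution, (A) excludes every alarm.

If all vertices were idle, summing (2) over $C$ would give $0=|C|=1$ in $\mathbb F_2$. So some vertex is working. By (B) and transitivity, all vertices are working and $\mathcal Y$ holds, which yields a solution for $w$. Lists of instances are handled by disjoint unions. □

*Proof of Theorem 4.1*
Let $W$ consist of the pairs $(r,\varepsilon)$ of a record and a bit. The operation $\Phi$ has $2k+3$ arguments, whose records are read as $p_0,e,p_1,\dots,q_k$. If its first argument is $(r,\varepsilon)$, its value is
$$\begin{cases}(r,0)&\text{if the tuple of records is accepted},\\ (r,1-\varepsilon)&\text{otherwise}.\end{cases}$$

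A network gives a system with equations $X_v=\Phi(X_v,\dots)$, whose other arguments follow the pointers of $v$. Any solution of this system makes every tuple accepted, and so solves the network.

Now take an arbitrary system. Following first arguments from a variable leads to a constant or to a cycle of variables. Call this its *root*, and let a constant be its own root. Form a network with one vertex for each cycle. To define its pointers, choose one equation on the cycle and replace each argument by its root.

Solve this network, and give every variable the record of its root. All equations now hold in the record coordinate. Each chosen equation has an accepted tuple, so it holds if its left-hand variable gets the bit $0$. Every other equation determines the bit of its variable from the bit of its first argument. These dependencies are acyclic, so all remaining bits can be filled in.

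Thus systems and networks reduce to each other, and *Lemma* 4.2 completes the proof. □

*Corollary 4.1*
A problem $Q$ in TFNP is equivalent to $\mathrm{Fix}(\Phi)$ for some total operation $\Phi$ on a finite set if and only if $Q^\wedge\le Q$.

*Proof*
If $Q^\wedge\le Q$, then $Q\equiv Q^\wedge$, and *Theorem* 4.1 applies. Conversely, disjoint union gives $\mathrm{Fix}(\Phi)^\wedge\le\mathrm{Fix}(\Phi)$, and this property is preserved by $\equiv$. □

*Example 4.1*
The classes PLS, PPA, PPADS and PPAD are closed under Turing reductions (Buss and Johnson 2012). Each therefore has a complete problem of the form $\mathrm{Fix}(\Phi)$. For another total $\Phi$, finding a fixpoint is equivalent to prime factorization, since a list of integers can be factored by factoring their product.

## 5 Concluding Remarks

For finite sets of one-input 3-valued tables, bridge length settles both the existence of fixpoints and the cost of finding them. Length 1 is exactly the condition for a fixpoint guarantee over arbitrary Herbrand bases. Unless PPAD has polynomial-time algorithms, it is also exactly the condition for a polynomial-time procedure that always returns a fixpoint.

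For equation systems, a fixpoint guarantee alone says little about procedures. Every $\mathrm{Fix}(\Phi)$ lies in TFNP, so *Theorem* 4.1 has two further consequences.

(i) Every total finite-valued operation has a polynomial-time fixpoint procedure if and only if every problem in TFNP is solvable in polynomial time.

(ii) There is a hardest total operation if and only if TFNP has a complete problem.

The two theorems use different ways of combining calls. *Theorem* 3.1 permits arbitrary clauses with default negation between the calls, whereas *Theorem* 4.1 connects whole blocks of atoms directly. Whether universality persists when arbitrary such clauses are permitted is left open. So is the least number of values that can replace 972.

## References

Avron, A. and Lev, I. 2005. Non-deterministic multiple-valued structures. *Journal of Logic and Computation* 15.

Bulatov, A. 2017. A dichotomy theorem for nonuniform CSPs. In *Proc. FOCS*.

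Buss, S. and Johnson, A. 2012. Propositional proofs and reductions between NP search problems. *Annals of Pure and Applied Logic* 163.

Deligkas, A., Fearnley, J., Hollender, A. and Melissourgos, T. 2022. Pure-Circuit: Strong inapproximability for PPAD. In *Proc. FOCS*; arXiv:2209.15149.

Feder, T. and Vardi, M. 1998. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM Journal on Computing* 28.

Fitting, M. 1985. A Kripke–Kleene semantics for logic programs. *Journal of Logic Programming* 2.

Gupta, A. and Belnap, N. 1993. *The Revision Theory of Truth*. MIT Press.

Hájek, P., Paris, J. and Shepherdson, J. 2000. The liar paradox and fuzzy logic. *Journal of Symbolic Logic* 65.

Kripke, S. 1975. Outline of a theory of truth. *Journal of Philosophy* 72.

Martínez-Fernández, J. 2007. Maximal three-valued clones with the Gupta–Belnap fixed-point property. *Notre Dame Journal of Formal Logic* 48.

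McGee, V. 1985. How truthlike can a predicate be? A negative result. *Journal of Philosophical Logic* 14.

Megiddo, N. and Papadimitriou, C. 1991. On total functions, existence theorems and computational complexity. *Theoretical Computer Science* 81.

Mukaidono, M. 1972. On the B-ternary logical function. *Systems, Computers, Controls* 3.

Papadimitriou, C. 1994. On the complexity of the parity argument and other inefficient proofs of existence. *Journal of Computer and System Sciences* 48.

Przymusinski, T. 1990. The well-founded semantics coincides with the three-valued stable semantics. *Fundamenta Informaticae* 13.

Tseitin, G. 1968. On the complexity of derivation in propositional calculus. In *Studies in Constructive Mathematics and Mathematical Logic, Part II*.

Van Gelder, A., Ross, K. and Schlipf, J. 1991. The well-founded semantics for general logic programs. *Journal of the ACM* 38.

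Yamasaki, S. 2005. Logic programming with default, weak and strict negations. arXiv preprint, November 2005.

Zhuk, D. 2020. A proof of the CSP dichotomy conjecture. *Journal of the ACM* 67.
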